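# A Short Proof that the Phase-Centered Elastic Mean Is Well Posed

Claude

*Autonomous unpublished manuscript*

**Abstract.** When patients respond to a treatment at different times, the pointwise average of their outcome curves can lose a shape that they all share. Chabassier, Olivier, Josse and Scornet (2026) therefore define causal effects through the phase-centered elastic mean of a law on curves, and their main theorem states that this mean is well posed. We give a short proof of the whole theorem. Its two Fréchet problems both reduce to problems on the unit ball of $L^2$. The one for the timings, originally posed on a curved sphere, becomes convex in the ordinary sense, and a single first-order inequality shows that its solution is a warp, is unique and is invertible. No geodesic convexity or measurable selection theorem is needed. The proof also shows that the concentration assumption on the warps can be deleted.

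## 1 Introduction

Many clinical outcomes, such as body weight after the start of a drug, are curves. A treatment effect then compares two average curves. However, averaging at fixed times flattens features that occur at patient-specific moments (Marron et al., 2015). The *phase-centered elastic mean* (Srivastava et al., 2011) avoids this in three steps. It finds a mean shape, averages the warps that align the curves to this shape, and averages the aligned curves at the mean timing.

Chabassier et al. (2026) extend this construction from samples to probability laws and prove that it is well posed. The obstacle is that the shapes and the warps form infinite-dimensional curved spaces. They obtain the mean shape by the direct method of the calculus of variations. For the mean warp, they rebuild the theory of Karcher (1977) and Afsari (2011) on the Hilbert sphere. This takes a second-derivative formula along great circles, geodesic convexity of small balls, a localisation step and a Cauchy-sequence argument. It requires the warps to be concentrated, and the invertibility of their mean is assumed.

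Other routes to Fréchet means on the Hilbert sphere are known. Yokota (2016) treats CAT(1) spaces of small radius through a convex function due to Kendall. Closer to our argument, Dai (2022, Thm. 3.1) proves existence and uniqueness on the unit sphere when the support has diameter at most $\pi/2$, which covers laws of warps. He combines weak compactness of the unit ball with convexity of the spherical distance and a reflection argument. Tavakoli (2026) also obtains existence by extending the objective to the ball. Schötz (2026, Prop. A.1) derives a variance inequality from the first-order condition and Jensen's inequality, taking existence and uniqueness from Yokota.

We borrow the passage to the ball from Dai and Tavakoli, but invoke none of these theorems. The simplification comes from staying in the ball after existence is proved. Since $\arccos^2$ is convex and decreasing, the extended objective is convex along straight lines, and everything else about the mean warp follows from its first derivative.

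**Contributions.**

- **We give a short, complete proof of well-posedness** (Theorem 1). It occupies Appendices B to D and rests on the four standard facts of Appendix A.
- **We remove an assumption.** The warps need not be concentrated, and their mean is automatically invertible (Remark 2).
- **We shorten the identification arguments** (Section 4), with a non-identification example that needs no numerical computation.

## 2 Background: shapes and warps

We work on $[0,1]$. This loses nothing: rescaling an interval $[0,T]$ preserves elastic distances, total variations and warp speeds, and divides the distance between warps by $\sqrt T$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2[0,1]$, and set

$$B=\{u\in L^2:\|u\|\le1\},\qquad B_+=\{u\in B:u\ge0\text{ a.e.}\}.$$

**Curves.** Let $\mathcal F$ be the separable Banach space of absolutely continuous functions, with norm $\|f\|_{\mathcal F}=|f(0)|+\int_0^1|\dot f|$. The *square-root slope function* of $f$ is $q_f=\operatorname{sign}(\dot f)|\dot f|^{1/2}$, so that $\|q_f\|^2=\int_0^1|\dot f|$.

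**Warps.** Let $\widetilde\Gamma$ be the set of non-decreasing absolutely continuous maps of $[0,1]$ onto itself. Those with $\dot\gamma>0$ a.e. form the group $\Gamma$ of *invertible* warps. The map $\gamma\mapsto\psi_\gamma=\sqrt{\dot\gamma}$ is a bijection from $\widetilde\Gamma$ onto the unit vectors of $B_+$, with inverse $\psi\mapsto\int_0^{\cdot}\psi^2$. Convergence of warps always means convergence of the $\psi_\gamma$ in $L^2$. The distance between warps and their action on $L^2$ are

$$d_\Gamma(\gamma,\beta)=\arccos\langle\psi_\gamma,\psi_\beta\rangle,\qquad (q,\gamma)=(q\circ\gamma)\,\psi_\gamma .$$

**Shapes.** The *shape* $[q]$ is the closure of $\{(q,\gamma):\gamma\in\Gamma\}$ in $L^2$. The shapes partition $L^2$ and form a metric space $\mathcal S$ (Bruveris, 2016, Sect. 5) under

$$d_{\rm el}([p],[q])=\inf_{\gamma\in\widetilde\Gamma}\|p-(q,\gamma)\|.$$

A representative $q$ of a shape is *nowhere flat* if $q\neq0$ a.e.

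## 3 The elastic mean of a law

### 3.1 The three-step construction

Let $Z\sim P$ be a random curve. Chabassier et al. (2026) define $\mu(P)$ as follows.

*Step 1: mean shape.* Let $\mathfrak s(P)$ minimise $M([q])=\mathbb E\,d_{\rm el}^2([q],[q_Z])$ over $\mathcal S$.

*Step 2: mean warp.* Choose a nowhere-flat $\tilde q\in\mathfrak s(P)$. The *registration* $\gamma_Z$ is the minimiser of $\|\tilde q-(q_Z,\gamma)\|$ over $\gamma\in\widetilde\Gamma$. Let $\bar\gamma$ minimise $N(\gamma)=\mathbb E\,d_\Gamma^2(\gamma,\gamma_Z)$ over $\widetilde\Gamma$.

*Step 3: phase-centering and averaging.* Set $\mu(P)(t)=\mathbb E\big[(Z\circ\gamma_Z\circ\bar\gamma^{-1})(t)\big]$.

### 3.2 Geometric assumptions and well-posedness

The assumptions and their numbering are those of Chabassier et al. (2026, Sect. 3.3).

**Assumption 1 (Curves).** $P$ is a Borel probability measure on $\mathcal F$.

**Assumption 2 (Warping family).** There is a set $\mathcal G\subseteq\widetilde\Gamma$, containing the identity, with the following properties.

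- (i) The set $\{\psi_\gamma:\gamma\in\mathcal G\}$ is compact in $L^\infty$.
- (ii) There are constants with $0<c\le\dot\gamma\le C<\infty$ for all $\gamma\in\mathcal G$.
- (iii-a) Some sequence $p_k\in L^2$ satisfies $M([p_k])\to\inf M$ and $\min_{\gamma\in\mathcal G}\|p_k-(q_Z,\gamma)\|=d_{\rm el}([p_k],[q_Z])$ almost surely.
- (iii-b) For some nowhere-flat $\tilde q\in\mathfrak s(P)$, the registration $\gamma_Z$ almost surely exists, is unique and belongs to $\mathcal G$.

**Assumption 3 (Moments).** $\mathbb E|Z(0)|+\mathbb E\|q_Z\|^2<\infty$.

**Assumption 4 (Uniqueness and concentration).**

- (4a) $M$ has at most one minimiser.
- (4b) For some $\tilde q$ as in (iii-b), $\gamma_Z$ lies almost surely in a $d_\Gamma$-ball of radius less than $\pi/8$ centred at a warp, and $\bar\gamma\in\mathcal G$.

> **Theorem 1 (Well-posedness).** Suppose that Assumptions 1–3 and (4a) hold.
>
> (i) $M$ attains its minimum on $\mathcal S$. This point uses neither (iii-b) nor (4a), and it also holds for any bounded reweighting of $P$ that satisfies (iii-a).
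>
> (ii) The minimiser $\mathfrak s(P)$ is unique.
>
> (iii) For every nowhere-flat $\tilde q\in\mathfrak s(P)$, the registration $\gamma_Z$ almost surely exists and is unique, and it is measurable. The objective $N$ has exactly one minimiser $\bar\gamma$, and $\bar\gamma\in\Gamma$.
>
> (iv) Any two nowhere-flat representatives of $\mathfrak s(P)$ differ by an invertible warp, and they give the same curves $Z\circ\gamma_Z\circ\bar\gamma^{-1}$.
>
> (v) The expectation in Step 3 is finite for every $t$, $\mu(P)\in\mathcal F$, and $\int_0^1|\dot\mu(P)|\le\mathbb E\|q_Z\|^2$.
>
> Hence the three steps determine exactly one curve $\mu(P)\in\mathcal F$.

*Remark 2 (Comparison with the original statement).* Chabassier et al. also assume (4b), and they consider only the representatives at which (iii-b) and (4b) hold. Their theorem is therefore contained in Theorem 1. Example A.3 gives a law that satisfies our hypotheses but not (4b).

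**Outline of the proof.** Both Fréchet problems can be written in terms of inner products with the data. After expanding the square, Step 1 maximises an averaged support function on $B$. Step 2 minimises a convex function on $B_+$. Both functions are weakly continuous, so both optima exist. The first-order condition of Step 2 identifies its optimum as a normalised positive average of the $\psi_{\gamma_Z}$, hence as an invertible warp, and convexity makes it unique. A change of representative composes all the warps with one fixed warp, which cancels in Step 3. Finally, Step 3 is an expectation in the Banach space $\mathcal F$. The full proof is in Appendices B to D.

## 4 Identification from observational data

Let $X$ be covariates, $A\in\{0,1\}$ a treatment and $Y^{(0)},Y^{(1)}\in\mathcal F$ the potential outcomes. We observe $(X,A,Y)$ with $Y=Y^{(A)}$. For both values of $a$, assume that $e_a(X)=\mathbb P(A=a\mid X)$ is bounded away from $0$ and that $Y^{(a)}$ is independent of $A$ given $X$. The estimands of Chabassier et al. (2026) are

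$$\tau_{\rm pop}=\mu(Y^{(1)})-\mu(Y^{(0)}),\qquad \tau_{\rm ind}=\mu(Y^{(1)}-Y^{(0)}),\qquad \tau_{\rm loc}=\mu(\Delta_{\rm loc}),$$

where $\mu$ of a random curve means $\mu$ of its law. The curve $\Delta_{\rm loc}$ is $Y^{(1)}-Y^{(0)}$ with the unobserved term replaced by a conditionally independent draw from its law given $X$.

> **Corollary 3.** Each estimand is well defined when the laws it averages satisfy the hypotheses of Theorem 1. In that case $\tau_{\rm pop}$ and $\tau_{\rm loc}$ are determined by the law of $(X,A,Y)$. The estimand $\tau_{\rm ind}$ is not, even if (4b) is also imposed.

Under Assumptions 1–4, these conclusions are due to Chabassier et al. The proof is in Appendix E.

## 5 Discussion and conclusion

The table shows what replaces each part of the original proof.

| Part | Chabassier et al. (2026) | This paper |
|---|---|---|
| Mean shape | Coercivity, weak lower semicontinuity, Fatou's lemma | Maximum of a support function on $B$ |
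| Measurable registration | Kuratowski–Ryll-Nardzewski theorem | Continuity of a unique minimiser |
| Mean warp | Two geodesic convexity lemmas, localisation, Cauchy argument | Minimum on $B_+$ and inequality (1) |
| Invertible mean warp | Assumed | Consequence of (1) |
| Relating representatives | Structure theory of orbit closures, cited | Direct limit argument |
| The mean is a curve | Auxiliary measure, monotone class, Borel–Cantelli | Expectation in $\mathcal F$ |

The main gain concerns the mean warp. For the mean shape, we streamline the original weak-compactness argument, and the cancellation in point (iv) is the original one. Two limitations are unchanged: the uniqueness of the mean shape and the attainment of the registrations remain hypotheses.

---

# Annex: proofs

## A A toolbox of standard facts

**(T1) Chain rule and substitution** (Leoni, 2017, Ch. 3). Let $f\in\mathcal F$, $h\in L^1$ and $\gamma\in\widetilde\Gamma$. Then $f\circ\gamma\in\mathcal F$ has derivative $(\dot f\circ\gamma)\dot\gamma$, and $\int(h\circ\gamma)\dot\gamma=\int h$. Such products are read as $0$ where $\dot\gamma=0$. Consequently $q\mapsto(q,\gamma)$ is a linear isometry of $L^2$, and

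$$q_{f\circ\gamma}=(q_f,\gamma),\qquad((q,\gamma),\beta)=(q,\gamma\circ\beta),\qquad\psi_{\gamma\circ\beta}=(\psi_\gamma,\beta).$$

**(T2) Curves and transforms** (Bruveris, 2016, Lem. 4). The bijection $f\mapsto(f(0),q_f)$ from $\mathcal F$ to $\mathbb R\times L^2$ is a homeomorphism. Indeed $\dot f=q_f|q_f|$, so it suffices to integrate the inequalities $\frac12(a-b)^2\le\big|a|a|-b|b|\big|\le(|a|+|b|)|a-b|$ and use Cauchy–Schwarz.

**(T3) Weak compactness** (Brezis, 2011, Ch. 3). Every sequence in a closed bounded convex subset of $L^2$, such as $B$ or $B_+$, has a subsequence converging weakly in that set. So a real function on such a set attains its maximum and minimum if it is *weakly continuous*, by which we mean continuous along weakly convergent sequences.

**(T4) Bochner expectation** (Aliprantis and Border, 2006, Ch. 11). A random element $V$ of a separable Banach space with $\mathbb E\|V\|<\infty$ has an expectation in that space. It satisfies $\|\mathbb EV\|\le\mathbb E\|V\|$ and commutes with continuous linear functionals.

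## B Auxiliary lemmas

The first lemma is Proposition 7 of Bruveris (2016), which has a short direct proof.

**Lemma A.1 (Continuity of the action).** *If $q_n\to q$ in $L^2$ and $\gamma_n\to\gamma$ in $\widetilde\Gamma$, then $(q_n,\gamma_n)\to(q,\gamma)$ in $L^2$.*

*Proof.* We have $\|\gamma_n-\gamma\|_\infty\le\int|\psi_{\gamma_n}^2-\psi_\gamma^2|\le2\|\psi_{\gamma_n}-\psi_\gamma\|\to0$. For continuous $y$, it follows that $y\circ\gamma_n\to y\circ\gamma$ uniformly, so $(y,\gamma_n)\to(y,\gamma)$ in $L^2$. Since warps act by isometries,

$$\limsup_n\|(q_n,\gamma_n)-(q,\gamma)\|\le2\|q-y\|.$$

Continuous functions are dense in $L^2$, so the right-hand side can be made arbitrarily small. ∎

The second lemma replaces all the spherical geometry. Its existence and uniqueness statement is essentially that of Dai (2022). Formula (2) below is the classical first-order condition for a mean on a sphere, which Chabassier et al. use for one three-point law in their counterexample.

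**Lemma A.2 (The mean of a random warp).** *Let $\xi$ be any random element of $\widetilde\Gamma$. Then $N(\gamma)=\mathbb E\,d_\Gamma^2(\gamma,\xi)$ has exactly one minimiser $\bar\gamma$ in $\widetilde\Gamma$. If $\xi\in\Gamma$ almost surely, then $\bar\gamma\in\Gamma$.*

*Proof.* Let $g=\arccos^2$ on $[0,1]$. We have $g'(\cos\theta)=-2\theta/\sin\theta$, and $\theta/\sin\theta$ increases from $1$ to $\pi/2$ on $[0,\pi/2]$. So $g$ is $C^1$ and convex, with $-\pi\le g'\le-2$.

*Step A (minimise on the ball).* Define

$$F(u)=\mathbb E\,g(\langle u,\psi_\xi\rangle),\qquad u\in B_+,$$

so that $N(\gamma)=F(\psi_\gamma)$. The function $F$ is convex, and it is weakly continuous by dominated convergence. By (T3), it has a minimiser $m\in B_+$. Put

$$w=-g'(\langle m,\psi_\xi\rangle)\in[2,\pi],\qquad v=\mathbb E[w\,\psi_\xi]\in L^2 .$$

For every measurable $I\subseteq[0,1]$, (T4) gives $\int_Iv=\mathbb E\big[w\int_I\psi_\xi\big]$. Hence $v\ge0$ and $v\ne0$. If $\xi\in\Gamma$ almost surely, this integral is positive for every non-null $I$, so $v>0$ a.e.

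*Step B (first-order inequality).* Fix $u\in B_+$. The function $s\mapsto F(m+s(u-m))$ is convex on $[0,1]$ and minimal at $0$. As $g'$ is bounded, we may differentiate under the expectation, and its right derivative at $0$ is $\langle v,m-u\rangle$. Therefore

$$F(u)-F(m)\ \ge\ \langle v,m-u\rangle\ \ge\ 0. \tag{1}$$

*Step C (conclude).* The second inequality at $u=v/\|v\|$ gives $\langle v,m\rangle\ge\|v\|$. Since $\|m\|\le1$, this forces

$$m=v/\|v\|. \tag{2}$$

Thus $m$ is a unit vector of $B_+$, so $m=\psi_{\bar\gamma}$ for a warp $\bar\gamma$, and $\bar\gamma\in\Gamma$ when $v>0$ a.e. The first inequality at $u=\psi_\gamma$ now reads

$$N(\gamma)-N(\bar\gamma)\ \ge\ \|v\|\,\big(1-\langle\psi_{\bar\gamma},\psi_\gamma\rangle\big)=\tfrac12\|v\|\,\|\psi_\gamma-\psi_{\bar\gamma}\|^2 .$$

So $\bar\gamma$ is the only minimiser. ∎

## C Proof of Theorem 1, points (i)–(iii): the two Fréchet means

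From clauses (i) and (ii) of Assumption 2, we use only that $\mathcal G$ is compact in $\widetilde\Gamma$ and contained in $\Gamma$.

**Points (i) and (ii).** For $y\in L^2$, the set $K_y=\{(y,\gamma):\gamma\in\mathcal G\}$ is compact by Lemma A.1, and all its elements have norm $\|y\|$. Define

$$\sigma(p)=\mathbb E\max_{z\in K_{q_Z}}\langle p,z\rangle,\qquad p\in L^2 .$$

By (T1), the integrand is Lipschitz in $q_Z$, hence measurable, and the same is true of $d_{\rm el}([p],[q_Z])$. The integrand is at most $\|p\|\,\|q_Z\|$ in absolute value, which is integrable by Assumption 3. Expanding the square gives

$$G(p):=\mathbb E\min_{\gamma\in\mathcal G}\|p-(q_Z,\gamma)\|^2=\|p\|^2-2\sigma(p)+\mathbb E\|q_Z\|^2 .$$

If $u_n\rightharpoonup u$ in $B$, the $1$-Lipschitz functions $\langle u_n,\cdot\rangle$ converge pointwise to $\langle u,\cdot\rangle$, hence uniformly on each compact set $K_y$. By dominated convergence, $\sigma$ is weakly continuous on $B$. By (T3), it attains its maximum $s=\sigma(u^\star)$ at some $u^\star\in B$, and $s\ge\sigma(0)=0$. Since $\sigma$ is positively homogeneous, every $p\in L^2$ satisfies

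$$\|p\|^2-2\sigma(p)\ \ge\ \|p\|^2-2s\|p\|\ \ge\ -s^2\ \ge\ \|su^\star\|^2-2\sigma(su^\star).$$

So $su^\star$ minimises $G$. Using $\mathcal G\subseteq\widetilde\Gamma$ and then (iii-a),

$$M([su^\star])\le G(su^\star)\le G(p_k)=M([p_k])\longrightarrow\inf M .$$

Hence $[su^\star]$ minimises $M$. A bounded reweighting of $P$ is a probability law dominated by a multiple of $P$. It inherits Assumptions 1 and 3, so the same argument applies whenever it satisfies (iii-a). This proves (i), and (4a) then gives (ii).

**Point (iii), for the representative $\tilde q$ of (iii-b).** Let $D\subseteq\mathcal F$ be a Borel set of probability one on which the registration $\gamma_f$ exists, is unique and lies in $\mathcal G$. We show that $f\mapsto\gamma_f$ is continuous on $D$. Let $f_n\to f$ in $D$, so that $q_{f_n}\to q_f$ by (T2). Optimality gives

$$\|\tilde q-(q_{f_n},\gamma_{f_n})\|\le\|\tilde q-(q_{f_n},\gamma_f)\|.$$

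By Lemma A.1, every limit point of $(\gamma_{f_n})$ is therefore optimal for $f$, and so equals $\gamma_f$. Since $\mathcal G$ is compact, $\gamma_{f_n}\to\gamma_f$.

Thus $\gamma_Z$ is measurable and lies in $\Gamma$ almost surely. Lemma A.2 with $\xi=\gamma_Z$ gives (iii) for this representative. The other representatives are treated next. ∎

## D Proof of Theorem 1, points (iv)–(v)

**Point (iv), and the rest of point (iii).** Keep $\tilde q$ as above, and let $\tilde q'\in[\tilde q]$ be nowhere flat. We relate the two through their constant-speed parametrisations, as in Bruveris (2016, Prop. 8).

Choose $\gamma_n\in\Gamma$ with $(\tilde q,\gamma_n)\to\tilde q'$. Then $\|\tilde q'\|=\|\tilde q\|=:r>0$. Define $\alpha,\alpha'\in\Gamma$ by $\psi_\alpha=|\tilde q|/r$ and $\psi_{\alpha'}=|\tilde q'|/r$. We have $\psi_{\alpha\circ\gamma_n}=|(\tilde q,\gamma_n)|/r\to\psi_{\alpha'}$, so Lemma A.1 gives

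$$\tilde q'=\lim_n\big((\tilde q,\alpha^{-1}),\alpha\circ\gamma_n\big)=(\tilde q,\beta),\qquad\beta:=\alpha^{-1}\circ\alpha'\in\Gamma .$$

By (T1), the map $\gamma\mapsto\gamma\circ\beta$ is an isometric bijection of $\widetilde\Gamma$, and

$$\|\tilde q'-(q_Z,\gamma\circ\beta)\|=\|\tilde q-(q_Z,\gamma)\|,\qquad d_\Gamma(\gamma\circ\beta,\gamma_Z\circ\beta)=d_\Gamma(\gamma,\gamma_Z). \tag{3}$$

By the first identity, the unique registration to $\tilde q'$ is $\gamma_Z'=\gamma_Z\circ\beta$, which is measurable. By the second, the unique mean warp is $\bar\gamma'=\bar\gamma\circ\beta\in\Gamma$. This proves (iii) for $\tilde q'$. It also gives $\gamma_Z'\circ(\bar\gamma')^{-1}=\gamma_Z\circ\bar\gamma^{-1}$. Since $\tilde q'$ was arbitrary and $\Gamma$ is a group, (iv) follows.

**Point (v).** Let $V=Z\circ\gamma_Z\circ\bar\gamma^{-1}$. By (T1), $V\in\mathcal F$ and

$$V(0)=Z(0),\qquad q_V=\big((q_Z,\gamma_Z),\bar\gamma^{-1}\big),\qquad\int_0^1|\dot V|=\|q_Z\|^2 .$$

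By Lemma A.1 and (T2), $V$ is a random element of $\mathcal F$. By Assumption 3, $\mathbb E\|V\|_{\mathcal F}<\infty$, so $\mathbb EV$ exists in $\mathcal F$ by (T4). Evaluation at $t$ is a continuous linear functional on $\mathcal F$. Hence $V(t)$ is integrable for every $t$, and $\mu(P)=\mathbb EV\in\mathcal F$. The norm inequality of (T4), applied to $V-V(0)$, gives $\int_0^1|\dot\mu(P)|\le\mathbb E\|q_Z\|^2$. This completes the proof of Theorem 1. ∎

## E An example, and the proof of Corollary 3

This appendix is not used in the proof of Theorem 1.

**Example A.3 (Curves that are warps).** Let $Z$ take finitely many values, all of them bi-Lipschitz warps. Then $q_Z=(1,Z)$ has shape $[1]$, which is therefore the only minimiser of $M$. The residual $\|1-(q_Z,\gamma)\|=\|1-\psi_{Z\circ\gamma}\|$ vanishes only at $\gamma=Z^{-1}$. So Assumptions 1–3 and (4a) hold with $p_k=\tilde q=1$ and a finite $\mathcal G$, and

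$$\gamma_Z=Z^{-1},\qquad\mu(P)=\bar\gamma^{-1}.$$

Now let $Z^{-1}$ be uniform on two warps. The first has speed $4$ on $[0,\frac15]$, the second has speed $4$ on $[\frac45,1]$, and each has speed $\frac14$ elsewhere. Their distance is $\arccos\frac{11}{20}>\frac\pi4$, and by (3) a change of representative preserves it. So (4b) fails.

**Proof of Corollary 3.** The first claim is Theorem 1.

*Identification.* Since $\mu$ depends only on a law, it suffices to identify the laws. For each Borel set $E\subseteq\mathcal F$, the causal assumptions give the usual weighting identity (Horvitz and Thompson, 1952)

$$\mathbb P(Y^{(a)}\in E\mid X)=\frac{\mathbb P(Y\in E,\ A=a\mid X)}{e_a(X)} .$$

Integrating over $X$ identifies the law of $Y^{(a)}$, hence $\tau_{\rm pop}$. Given $(X,A)$, the two terms of $\Delta_{\rm loc}$ are independent and have these conditional laws. This identifies the law of $\Delta_{\rm loc}$, hence $\tau_{\rm loc}$.

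*Non-identification.* Like Chabassier et al., we couple the same marginals in two ways. Take a non-zero $C^1$ function $h$ that vanishes on $[0,\frac12]\cup\{1\}$, with $|\dot h|\le\frac1{20}$. Let $X$ be constant, and let $A\in\{0,1\}$ and $\varepsilon\in\{-1,1\}$ be independent and uniform. Set

$$Y^{(1)}(t)=2t+\varepsilon h(t),\qquad Y^{(0)}(t)=t\pm\varepsilon h(t).$$

Both signs satisfy the causal assumptions and give the same observed law. The difference $\Delta=Y^{(1)}-Y^{(0)}$ is $t$ for the plus sign and $t+2\varepsilon h(t)$ for the minus sign, so Example A.3 applies in both cases. Condition (4b) also holds. Indeed, $\psi:=\psi_{\Delta^{-1}}\ge1.1^{-1/2}>\cos\frac\pi8$, which gives concentration around the identity. By (2), $\bar\gamma$ is bi-Lipschitz and can be added to $\mathcal G$.

For the plus sign, $\tau_{\rm ind}$ is the identity. Suppose that this also holds for the minus sign. Then $\psi_{\bar\gamma}=1$, so $v=\mathbb E[w\psi]$ is constant by (2). Since $\psi=1$ on $[0,\frac12]$, this constant is $\mathbb Ew$. But $\psi$ is a unit vector different from $1$, so $\int_0^1v=\mathbb E[w\langle1,\psi\rangle]<\mathbb Ew$, a contradiction. The two signs therefore give different values of $\tau_{\rm ind}$. ∎

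## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proceedings of the American Mathematical Society*, 139(2):655–673.

Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis: A Hitchhiker's Guide*, 3rd edition. Springer.

Brezis, H. (2011). *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer.

Bruveris, M. (2016). Optimal reparametrizations in the square root velocity framework. *SIAM Journal on Mathematical Analysis*, 48(6):4335–4354.

Chabassier, A., Olivier, J., Josse, J. and Scornet, E. (2026). Shape-preserving treatment effects for functional outcomes. arXiv:2610.35180.

Dai, X. (2022). Statistical inference on the Hilbert sphere with application to random densities. *Electronic Journal of Statistics*, 16(1):700–736.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685.

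Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30(5):509–541.

Leoni, G. (2017). *A First Course in Sobolev Spaces*, 2nd edition. American Mathematical Society.

Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statistical Science*, 30(4):468–484.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J. S. (2011). Registration of functional data using Fisher–Rao metric. arXiv:1103.3817.

Tavakoli, S. (2026). On the existence and non-existence of centres of mass on Hilbert spheres. arXiv:2607.13667.

Yokota, T. (2016). Convex functions and barycenter on CAT(1)-spaces of small radii. *Journal of the Mathematical Society of Japan*, 68(3):1297–1323.
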